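# Convergence Time of EM for Multicast Loss Inference: Arbitrary Starting Points and Missing Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—The computation time of the expectation-maximization (EM) algorithm for multicast loss inference has been assessed through its speed matrix, which describes the algorithm only near the solution. We ask whether this local speed remains valid from an arbitrary starting point. We assume independent losses and an interior parameter that matches the measured reception frequencies; this parameter is the maximum-likelihood estimate (MLE). We show that, on every tree, each iteration reduces the complete-data Kullback–Leibler divergence from the MLE. Suppose further that the pass probabilities are confined to an interval $[\varepsilon,1-\varepsilon]$, with the MLE in the interior. Then the worst-case number of iterations needed to halve the divergence equals the reciprocal of the local speed, within a factor that depends only on $\varepsilon$ and the largest number of children. For a $k$-ary tree of depth $L$ with common pass probability $\bar\alpha$ and exact frequencies, this number is $\Theta(1)$, $\Theta(L^2)$ or $\Theta((k\bar\alpha)^{-2L})$ according as $k\bar\alpha$ is above, at or below one. Above this threshold, a fixed mean-square error per link is reached from every start in a number of iterations independent of $L$. For small $\varepsilon$, a small fixed error on the worst link takes $\Theta(L)$ iterations from the worst start, however low the losses. Below the threshold, even a fixed mean-square error can take exponentially many iterations in $L$.**

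***Index Terms*—EM algorithm, global convergence, missing information, multicast inference, percolation, scalability.**

## I. Introduction

Losses inside a multicast network can be inferred from the probes received at its monitors [2]. Ji and Elwalid [1] cast this task as a missing data problem and asked how the resources it consumes grow with the network. One resource is the running time of the EM algorithm [3]. They linearized EM at its solution, dropped the off-diagonal entries of the Jacobian, and obtained a rate $\lambda_j$ for each unobservable node $j$. This rate is the probability that a probe which reaches $j$ is reported from at least two branches below $j$. They found it to be close to one for very small losses and exponentially small for very large losses.

A network manager, however, does not start at the solution. The likelihood is not concave in the link parameters, and an error on one link distorts the inferred state of every node below it. The following question therefore arises: does a rate computed at the solution govern EM from an arbitrary starting point, uniformly in the size of the network?

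How can progress be measured far from the solution? We use the Kullback–Leibler divergence from the MLE to the current iterate, computed for the *complete* data. Provided the MLE is an interior point, we show that this divergence decreases at every iteration. The decrease is given by an exact identity with one nonnegative term for each unobservable node, and $\lambda_j$ appears in a lower bound on that term at every parameter value.

How large is the decrease? We first express the speed matrix, without approximation, through a Laplacian on the tree. We then consider EM on the parameter space $[\varepsilon,1-\varepsilon]$, which amounts to clipping each update. Our main result is that every iteration removes a fraction of the divergence proportional to the local speed. The constant of proportionality involves neither the depth nor the number of nodes. For uniform trees, this places the critical loss probability for computation at the percolation threshold $1-1/k$.

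What does the local speed fail to predict? On uniform trees, a poor start can leave individual links wrong for a time proportional to the depth, even when losses are tiny. Below the threshold, a poor start can leave half of the links wrong for an exponentially long time, although nodes near the receivers have rates $\lambda_j$ of order one.

The closest work after [1] is that of Deng *et al.* [4]. They showed that the multicast likelihood has a unique mode under regularity conditions, and concluded that EM converges to it from any interior start, but gave no rate. For general models, Kunstner *et al.* [6] obtained sublinear convergence to stationary points and local linear rates. Caprio and Johansen [7] obtained geometric convergence under an assumed log-Sobolev inequality. For other latent trees, Dagan *et al.* [8] proved global convergence of EM for a Gaussian model with one hidden node, with an iteration count polynomial in the number of leaves. Clancy *et al.* [9] gave a size-independent rate for coordinate maximization in a binary phylogenetic model, with small mutation probabilities and a start near the truth. To our knowledge, no earlier rate for EM on deep latent trees holds from every start and is size-independent up to a sharp threshold.

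Tracking the divergence to an optimum goes back to Csiszár and Tusnády [5], who applied it to convex problems. Proximal views of EM appear in [14] and [6]. What is particular to multicast trees is that the proximal objective separates over the nodes, which lets us dispense with convexity.

Section II states the problem, and Section III gives the EM iteration. Section IV defines the convergence time. Section V contains the results, and Section VI their implications. Section VII concludes. Proofs are in the appendices.

## II. Problem

A source $0$ multicasts $n$ independent probes over a finite tree. Let $V$ be the set of the other nodes. Node $j$ has parent $f(j)$ and set of children $C(j)$. Monitors reside at a set $O\subset V$ that contains all leaves and may contain internal nodes. The set $U=V\setminus O$ of unobservable nodes is nonempty, and each of its members has between $2$ and $k$ children.

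Let $X_j=1$ if a probe reaches $j$, with $X_0=1$. The link into $j$ passes a probe with probability $\alpha_j\in(0,1)$, independently of the other links. Let $Y_j=1$ if some monitor at or below $j$ receives the probe. Define

$$A_j=\Pr(X_j=1),\qquad v_j=\Pr(Y_j=1\mid X_j=1),\qquad \beta_j=\alpha_jv_j,\qquad \gamma_j=A_jv_j .$$

Thus $A_0=1$ and $A_j=\alpha_jA_{f(j)}$. We have $v_j=1$ for $j\in O$, and

$$1-v_j=\prod_{c\in C(j)}(1-\beta_c),\qquad j\in U. \tag{1}$$

Let $\hat\gamma_j$ be the fraction of probes with $Y_j=1$, and set $\hat\gamma_0=1$. We make the following assumption throughout.

*Assumption:* There is $\hat\alpha\in(0,1)^V$ such that $\gamma_j(\hat\alpha)=\hat\gamma_j$ for all $j\in V$.

For edge monitors, this is the regular case of [2], in which $\hat\alpha$ is the MLE. It holds almost surely for all large $n$ when the true parameter is interior. The assumption implies $0<\hat\gamma_j<\hat\gamma_{f(j)}$.

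Hats denote quantities evaluated at $\hat\alpha$. We write $\theta_j=1-\hat\alpha_j$ and $a=\min_j\hat\alpha_j$. For $j\in U$, let $N_j=\sum_{c\in C(j)}Y_c$. Under $\hat\alpha$ and conditionally on $X_j=1$, put

$$q_j=\Pr(N_j=0),\qquad r_j=\Pr(N_j=1),\qquad \lambda_j=\Pr(N_j\ge2).$$

The last quantity is the approximate rate in [1, eq. (13)].

## III. Missing Data Formulation

### A. Model

The log probability of a feasible complete state $x$ is

$$\sum_{j\in V}\big[x_j\ln\alpha_j+(x_{f(j)}-x_j)\ln(1-\alpha_j)\big]=\sum_{j\in V}\eta_j(\alpha)\,x_j+\text{const}(\alpha), \tag{2}$$

where

$$\eta_j(\alpha)=\ln\frac{\alpha_j}{1-\alpha_j}+\sum_{c\in C(j)}\ln(1-\alpha_c). \tag{3}$$

### B. Estimation

*1) Expectation (E) Step:* Given the current parameter $\alpha$, let $A_j^+$ be the posterior probability that $X_j=1$, averaged over the probes. Define

$$\psi_j=\Pr(X_j=1\mid X_{f(j)}=1,\,Y_j=0)=\frac{\alpha_j(1-v_j)}{1-\beta_j}. \tag{4}$$

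A probe with $Y_j=1$ has certainly reached both $j$ and $f(j)$. For a probe with $Y_j=0$, the posterior probability at $j$ is $\psi_j$ times that at $f(j)$. Averaging gives

$$A_j^+-\hat\gamma_j=\psi_j\,(A_{f(j)}^+-\hat\gamma_j),\qquad A_0^+=1 . \tag{5}$$

By induction from the source, $\hat\gamma_j\le A_j^+<A^+_{f(j)}$. The first inequality is strict for $j\in U$. For $j\in O$, we have $A_j^+=\hat\gamma_j=\hat A_j$.

This is the exact E-step (see also [4]). The closed-form recursions (9) and (56) of [1] condition only on the monitors below $j$, and are different maps.

*2) Maximization (M) Step:* By (2), the unconstrained maximizer is

$$\alpha_j^+=A_j^+/A_{f(j)}^+ .$$

The maximization separates into concave scalar problems. The maximizer over $[\varepsilon,1-\varepsilon]^V$ is therefore obtained by clipping each $\alpha_j^+$ to that interval.

We call the resulting algorithm $\mathrm{EM}_\varepsilon$ and denote its iterates by $\alpha^{(t)}$. The ordinary algorithm is $\mathrm{EM}_0$. We always take $\varepsilon<\min_j\min(\hat\alpha_j,\theta_j)$, and a starting point in $[\varepsilon,1-\varepsilon]^V\cap(0,1)^V$.

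## IV. Convergence Time and Scalability

Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$. The divergence between two complete-data distributions is

$$K(\alpha,\alpha')=\sum_{j\in V}A_{f(j)}(\alpha)\,\mathrm{kl}(\alpha_j,\alpha'_j).$$

We measure the error of an iterate by $D(\alpha)=K(\hat\alpha,\alpha)$.

*Definition of Convergence Time:* For $\varepsilon>0$, the convergence time $\tau$ is the smallest $t$ such that $\mathrm{EM}_\varepsilon$ achieves $D(\alpha^{(t)})\le D(\alpha^{(0)})/2$ from every starting point. We call the computation scalable on a family of networks if $\tau$ is bounded on that family.

Let $J$ be the Jacobian of $\alpha\mapsto\alpha^+$ at $\hat\alpha$. The *speed matrix* is $I-J$, and the *local speed* $s$ is its smallest eigenvalue. Equivalently, $1-s$ is the largest fraction of missing information [3]. Our question is whether $\tau$ is comparable to $1/s$.

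## V. Analysis

### A. Progress of One Iteration

For $j\in U$ and $A>\hat\gamma_j$, define

$$g_j(A)=\ln\Big(1-\frac{\hat\gamma_j}{A}\Big)-\sum_{c\in C(j)}\ln\Big(1-\frac{\hat\gamma_c}{A}\Big).$$

The equation $g_j(A)=0$ is the likelihood equation of [2], and $\hat A_j$ solves it. Let

$$e_j=\frac{|A_j^+-\hat A_j|}{\max(A_j^+,\hat A_j)}$$

be the relative error at node $j$ after the update. It vanishes at the source and at the monitors.

*Theorem 1:* For every $\alpha\in(0,1)^V$,

$$\eta_j(\alpha^+)=\eta_j(\alpha)-g_j(A_j^+),\qquad j\in U, \tag{6}$$

$$D(\alpha)-D(\alpha^+)=K(\alpha^+,\alpha)+\sum_{j\in U}(A_j^+-\hat A_j)\,g_j(A_j^+). \tag{7}$$

Moreover, for each $j\in U$,

$$(A_j^+-\hat A_j)\,g_j(A_j^+)\ \ge\ R_j:=\frac{\hat A_j\lambda_j\,e_j^2}{q_j+(1-q_j)e_j}. \tag{8}$$

The proof is given in Appendix I. Equation (6) says that EM is an implicit step on the likelihood equations, in which each $g_j$ involves a single unknown.

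The denominator in (8) is at most one. Summing over the iterations of $\mathrm{EM}_0$ therefore gives

$$\sum_{t\ge1}\sum_{j\in U}\hat A_j\lambda_j\big(e_j^{(t)}\big)^2\le D(\alpha^{(0)}), \tag{9}$$

where $e_j^{(t)}$ is the relative error of $A_j(\alpha^{(t)})$. In particular, $\mathrm{EM}_0$ converges to $\hat\alpha$ from every start. Since EM never lowers the likelihood, $\hat\alpha$ is the MLE also when internal monitors are present.

### B. Missing Information and Local Speed

Let $\mathcal L$ be the symmetric matrix indexed by $U$ with quadratic form

$$u^{T}\mathcal Lu=\sum_{j\in V}\frac{\hat A_j}{\theta_j}\,(u_j-u_{f(j)})^2,$$

where $u=0$ on $O\cup\{0\}$. This is the Laplacian of the tree with the source and the monitors grounded. Its conductances are those of Lyons' theory of percolation on trees [10].

Let $G$ be diagonal with $G_{jj}=\hat A_j\lambda_j/q_j$. The ratio $q_j/\lambda_j$ is familiar from the variance of capture–recapture estimates [11]. Put

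$$m_j=\frac{\mathcal L_{jj}}{G_{jj}}=\frac{q_j}{\lambda_j}\Big(\frac1{\theta_j}+\sum_{c\in C(j)}\frac{\hat\alpha_c}{\theta_c}\Big),\qquad m=\max_{j\in U}m_j .$$

*Theorem 2:* The eigenvalues of the speed matrix are $1$, with multiplicity $|O|$, and the numbers $1/(1+\mu)$, where $\mu$ ranges over the eigenvalues of $G^{-1}\mathcal L$. Furthermore,

$$\max_{j\in U}\frac1{\lambda_j}\ \le\ 1+m\ \le\ \frac1s\ \le\ 1+2m. \tag{10}$$

The proof is given in Appendix II. The diagonal approximation of [1] is thus never pessimistic about the slowest rate. It is correct within a constant factor when $k$ is bounded and the loss probabilities are bounded away from zero. Otherwise it can fail: if a single $\theta_j$ with $j\in U$ tends to zero, then $s\to0$ while all the $\lambda$'s stay bounded away from zero.

### C. Global Speed

*Theorem 3:* Let $\varepsilon>0$ and

$$\kappa=\frac{a\,s}{4(k+2)\,\big(2+\ln(1/\varepsilon)\big)} .$$

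From every starting point, $\mathrm{EM}_\varepsilon$ satisfies

$$D(\alpha^{(t+1)})\le\frac{D(\alpha^{(t)})}{1+\kappa},\qquad t\ge0. \tag{11}$$

Consequently,

$$\frac1{4s}\ \le\ \tau\ \le\ \left\lceil\frac{4(k+2)\big(2+\ln(1/\varepsilon)\big)}{a}\cdot\frac1s\right\rceil. \tag{12}$$

The proof is given in Appendix III. Since $a>\varepsilon$, the two sides of (12) differ by a factor depending only on $k$ and $\varepsilon$. The shape of the tree, its size and the placement of the monitors enter only through $s$.

The logarithm cannot be removed. Appendix III gives a fixed tree with one unobservable node for which $\tau=\Omega(\ln(1/\varepsilon))$. Hence no bound of the form (11) holds for $\mathrm{EM}_0$ uniformly over all starts.

### D. Best Case: Supercritical Networks

*Corollary 1:* Let $\varepsilon,\sigma>0$, and suppose that $\sum_{c\in C(j)}\hat\alpha_c\ge1+\sigma$ for every $j\in U$. Then $\kappa$ is bounded below, and $\tau$ above, by positive constants depending only on $k$, $\sigma$ and $\varepsilon$.

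The corollary allows unbalanced trees and unequal losses. It covers every tree of bounded branching whose estimated loss probabilities lie between $\varepsilon$ and a fixed number below $1/2$.

### E. Uniform Networks

In a *uniform network*, the source and every internal node have $k$ children, the leaves lie at layer $L$, and only the leaves are monitored. We also take $\hat\alpha_j=\bar\alpha$ for all $j$, so the reception frequencies are exact. Constants may depend on $k$, $\bar\alpha$ and $\varepsilon$, but not on $L$.

*Corollary 2:* For a uniform network and $\varepsilon>0$,

$$\tau=\begin{cases}\Theta(1), & k\bar\alpha>1,\\ \Theta(L^2), & k\bar\alpha=1,\\ \Theta\big((k\bar\alpha)^{-2L}\big), & k\bar\alpha<1.\end{cases}$$

To relate $D$ to the errors on the links, define

$$\mathcal E_{\rm av}^{(t)}=\frac1{|V|}\sum_{j\in V}\big(\alpha_j^{(t)}-\bar\alpha\big)^2,\qquad \mathcal E_{\max}^{(t)}=\max_{j\in V}\big(\alpha_j^{(t)}-\bar\alpha\big)^2 .$$

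*Corollary 3:* Consider a uniform network with $k\bar\alpha>1$, and let $0<\delta<1/2$.

1. For $\varepsilon>0$ and every start, $\mathcal E_{\rm av}^{(t)}\le\delta$ for all $t\ge C\ln(1/\delta)$, and $\mathcal E^{(t)}_{\max}\le\delta$ for all $t\ge C(L+\ln(1/\delta))$.
2. For $\mathrm{EM}_0$ started in $[\varepsilon_0,1-\varepsilon_0]^V$, we have $\sum_{t\ge1}\mathcal E_{\rm av}^{(t)}\le C\ln(1/\varepsilon_0)$. Hence all but $C\ln(1/\varepsilon_0)/\delta$ of the iterates with $t\ge1$ have mean-square error at most $\delta$.

The three corollaries are proved in Appendix IV.

### F. Worst Case: Slow Starting Points

The next result shows that neither the term $L$ nor the condition $k\bar\alpha>1$ in Corollary 3 is an artifact. It applies with or without clipping.

*Theorem 4:* Consider a uniform network with $L$ sufficiently large.

1. For every $\bar\alpha\in(0,1)$, there are $\varepsilon_0,\delta_0,c_0>0$, depending only on $k$ and $\bar\alpha$, and a start in $[\varepsilon_0,1-\varepsilon_0]^V$ with the following property. For all $0\le\varepsilon\le\varepsilon_0$,
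$$\mathcal E_{\max}^{(t)}\ge\delta_0\quad\text{for all }t\le c_0L .$$
2. Let $\bar\alpha<p<1/k$ and $0\le\varepsilon<\bar\alpha$, and start from $\alpha_j^{(0)}=p$ for all $j$. There are $\delta_0,c_0>0$, independent of $L$, such that
$$\mathcal E_{\rm av}^{(t)}\ge\delta_0\quad\text{for all }t\le e^{c_0L}.$$

The proofs are given in Appendices V and VI.

The mechanism is the same in both parts. The start asserts that many probes travel deep into the tree and are lost before reaching a monitor. Deep in that region, the measured frequencies are negligible compared with the imputed ones, so the E-step nearly reproduces the current parameters. In part 1 the error lies along one path, and the correction advances at most a bounded number of layers per iteration. In part 2 the error covers the middle layers, which hardly move for an exponentially long time.

## VI. Practical Implications

The numbers $m_j$ can be computed in one pass over the tree. By (10) and (12), they give a guarantee on the running time that does not depend on the start. Clipping is inexpensive: for $\varepsilon=10^{-6}$, the factor $2+\ln(1/\varepsilon)$ is below $16$.

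On uniform networks, the computation remains scalable for every fixed loss probability below $1-1/k$. However, a small average error does not certify every link. To protect the worst link against a poor start, the number of iterations must grow with the depth.

These statements concern the distance from the iterates to the MLE. They do not bound the number of probes needed for the MLE to be accurate. The lower bounds are specific to EM, since the likelihood equations can also be solved node by node [2], [4].

## VII. Conclusion

When the MLE is interior and the parameters are kept in a fixed interval, the local speed of EM determines its worst-case convergence time on every multicast tree of bounded branching, up to a size-independent factor. On uniform networks the resulting transition occurs at the percolation threshold. Above it, the average link and the worst link converge on different time scales.

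Two cases remain open. One is an MLE on the boundary. The other is a size-independent geometric rate for unclipped EM on supercritical networks, from a start bounded away from the boundary; there we have proved only the summed bound (9) and its consequences.

## Appendix I
## Proof of Theorem 1

From (4), $1-\psi_j=(1-\alpha_j)/(1-\beta_j)$. From (5),

$$A^+_{f(j)}-A_j^+=(1-\psi_j)(A^+_{f(j)}-\hat\gamma_j).$$

For $j\in U$ and $c\in C(j)$, these relations give

$$1-\alpha_c^+=\frac{1-\alpha_c}{1-\beta_c}\Big(1-\frac{\hat\gamma_c}{A_j^+}\Big),$$

$$\frac{\alpha_j^+}{1-\alpha_j^+}\Big(1-\frac{\hat\gamma_j}{A_j^+}\Big)=\frac{A_j^+-\hat\gamma_j}{A^+_{f(j)}-A_j^+}=\frac{\psi_j}{1-\psi_j}=\frac{\alpha_j(1-v_j)}{1-\alpha_j}.$$

Insert both into (3). The factor $1-v_j$ cancels against $\prod_c(1-\beta_c)$ by (1), and (6) follows.

Let $Z$ be the complete-data log-likelihood ratio of $\alpha^+$ to $\alpha$. Its mean under $\hat\alpha$ is $D(\alpha)-D(\alpha^+)$, and its mean under $\alpha^+$ is $K(\alpha^+,\alpha)$. By (2), the first mean exceeds the second by

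$$\sum_{j\in V}(\hat A_j-A_j^+)\big(\eta_j(\alpha^+)-\eta_j(\alpha)\big).$$

The terms with $j\in O$ vanish. Applying (6) to the others gives (7).

To prove (8), fix $j\in U$ and drop the subscript. Put $z=1-\hat A/A^+<1$. Then $1-\hat\gamma_c/A^+=1-\hat\beta_c+\hat\beta_cz$, and so

$$g(A^+)=\ln\frac{H_1(z)}{H(z)}, \tag{13}$$

where

$$H_1(z)=q+(1-q)z,\qquad H(z)=\prod_{c}(1-\hat\beta_c+\hat\beta_cz).$$

Here $H$ is the generating function of $N_j$ given $X_j=1$. Both $H_1(z)$ and all factors of $H(z)$ are positive, because $A^+>\hat\gamma_j>\hat\gamma_c$.

Suppose $z\ge0$. Then $e=z$ and $A^+-\hat A=\hat Az/(1-z)$. Also,

$$H_1(z)-H(z)=\sum_{i\ge2}\Pr(N_j=i\mid X_j=1)\,(z-z^i)\ge\lambda z(1-z).$$

Hence $g\ge1-H/H_1\ge\lambda z(1-z)/H_1(z)$, which gives (8).

Suppose $z<0$. On $[z,0]$, the function $H$ is a product of positive increasing affine functions, so it is convex. Therefore $H(z)\ge q+rz=H_1(z)+\lambda|z|$, and

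$$-g\ \ge\ \ln\frac{H_1(z)+\lambda|z|}{H_1(z)}\ \ge\ \frac{\lambda|z|}{H_1(z)+\lambda|z|}\ \ge\ \frac{\lambda|z|}{q}.$$

Since $\hat A-A^+=\hat Ae$ and $|z|\ge e$, we obtain (8) again. Q.E.D.

## Appendix II
## Proof of Theorem 2

By Theorem 1, $D(\hat\alpha^+)\le D(\hat\alpha)=0$, so $\hat\alpha$ is a fixed point. The update maps every parameter into the manifold on which $A_j=\hat A_j$ for all $j\in O$. Thus $J$ has $|O|$ zero eigenvalues, together with the eigenvalues of its restriction to the tangent space of this manifold.

On the manifold, use the coordinates $u_j=\ln(A_j/\hat A_j)$ for $j\in U$. Differentiating (3) gives, to first order,

$$\hat A_j(\eta_j-\hat\eta_j)=\frac{\hat A_j}{\theta_j}(u_j-u_{f(j)})+\sum_{c\in C(j)}\frac{\hat A_c}{\theta_c}(u_j-u_c)=(\mathcal Lu)_j .$$

The derivative of (13) at $z=0$ is $(1-q_j-r_j)/q_j=\lambda_j/q_j$. Hence $\hat A_jg_j(A_j^+)=G_{jj}u_j^+$ to first order, and (6) linearizes to

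$$(\mathcal L+G)u^+=\mathcal Lu.$$

The restricted speed matrix is therefore $(I+G^{-1}\mathcal L)^{-1}$, which proves the first statement.

The matrix $G^{-1}\mathcal L$ is similar to the positive definite matrix $G^{-1/2}\mathcal LG^{-1/2}$, whose diagonal entries are the $m_j$. Its largest eigenvalue is thus at least $m$. That eigenvalue is at most $2m$, because $(u_j-u_{f(j)})^2\le2u_j^2+2u_{f(j)}^2$ implies $u^T\mathcal Lu\le2\sum_j\mathcal L_{jj}u_j^2$.

Finally, $\hat\alpha_c\ge\hat\beta_c$ gives

$$\lambda_jm_j\ \ge\ q_j+q_j\sum_{c\in C(j)}\frac{\hat\beta_c}{1-\hat\beta_c}=q_j+r_j=1-\lambda_j ,$$

that is, $1/\lambda_j\le1+m_j$. Q.E.D.

## Appendix III
## Proof of Theorem 3

*A bound for one link.* Put $\Lambda=2+\ln(1/\varepsilon)$. We use the following comparison of Kullback–Leibler and Hellinger distances (cf. [12]):

$$2w^2\ln w-w^2+1\le\big(2+2\max(0,\ln w)\big)(w-1)^2,\qquad w>0. \tag{14}$$

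For $w\le1$, the inequality $\ln w\le-(1-w)-(1-w)^2/2$ bounds the left side by $(1-w)^2(1+2w-w^2)\le2(1-w)^2$. For $w\ge1$, (14) is equivalent to $2(2w-1)\ln w\le(w-1)(3w-1)$, which follows from $\ln w\le(w^2-1)/(2w)$.

Let $x=\hat\alpha_j$ and $y\in[\varepsilon,1-\varepsilon]$. Apply (14) with $w^2=x/y$ and with $w^2=(1-x)/(1-y)$, and add the results with weights $y$ and $1-y$. This gives

$$\mathrm{kl}(x,y)\le\Lambda\Big[(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\Big].$$

Define

$$\phi(x,y)=\frac{|x-y|}{\max(x,y)},\qquad h_j(e)=\frac{e^2}{\max(\theta_j,e)}.$$

The function $h_j$ is increasing and satisfies $h_j(e+e')\le2h_j(e)+2h_j(e')$. The first square above is at most $\phi^2\le h_j(\phi)$. The second is at most

$$\frac{(x-y)^2}{\max(1-x,1-y)}\le h_j(|x-y|)\le h_j(\phi).$$

Hence

$$\mathrm{kl}(\hat\alpha_j,y)\le2\Lambda\,h_j\big(\phi(\hat\alpha_j,y)\big). \tag{15}$$

*Contraction.* Let $\alpha$ be the current iterate and $\alpha'$ the clipped version of $\alpha^+$. Clipping moves each coordinate toward $\hat\alpha_j$ without passing it. It therefore increases neither $\mathrm{kl}(\hat\alpha_j,\cdot)$ nor $\phi(\hat\alpha_j,\cdot)$. By Theorem 1,

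$$D(\alpha')\le D(\alpha^+)\le D(\alpha)-\sum_{j\in U}R_j . \tag{16}$$

Since $1-\phi(x,y)=\exp(-|\ln(x/y)|)$ and $\alpha_j^+=A_j^+/A^+_{f(j)}$, we have $1-\phi(\hat\alpha_j,\alpha_j^+)\ge(1-e_j)(1-e_{f(j)})$. Thus

$$\phi(\hat\alpha_j,\alpha_j')\le e_j+e_{f(j)}. \tag{17}$$

Insert (15) and (17) into the definition of $D$, and collect the terms containing each $e_j$:

$$D(\alpha')\le4\Lambda\sum_{j\in U}\hat A_j\Big[\frac{h_j(e_j)}{\hat\alpha_j}+\sum_{c\in C(j)}h_c(e_j)\Big].$$

For any link $i$, we have $(q_j+e_j)/\max(\theta_i,e_j)\le1+q_j/\theta_i$. It follows that

$$\hat A_jh_i(e_j)\le\frac{R_j}{\lambda_j}\Big(1+\frac{q_j}{\theta_i}\Big).$$

Using $1/\hat\alpha_j\le1/a$ and $1\le\hat\alpha_c/a$, and then (10), we obtain

$$D(\alpha')\le\frac{4\Lambda}{a}\sum_{j\in U}R_j\Big[\frac{k+1}{\lambda_j}+m_j\Big]\le\frac{4\Lambda(k+2)}{a\,s}\sum_{j\in U}R_j=\frac1\kappa\sum_{j\in U}R_j .$$

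Together with (16), this proves (11). The upper bound in (12) follows from $(1+\kappa)^t\ge1+\kappa t$.

*Lower bound.* Start at $\hat\alpha+\xi w$, where $w$ is an eigenvector of $J$ with eigenvalue $1-s$. Fix $t$ and let $\xi\to0$. Clipping is then inactive, and $D$ is asymptotically a positive definite quadratic form. Hence

$$D(\alpha^{(t)})/D(\alpha^{(0)})\to(1-s)^{2t}\ge1-2st.$$

Taking $t=\tau$ gives $\tau\ge1/(4s)$. Q.E.D.

*Necessity of the logarithm.* Take one unobservable node $1$ with two leaves as children, and $\hat\alpha=(\frac12,\frac12,\frac12)$. Start at $(1-\varepsilon,\frac12,\frac12)$, so that $D(\alpha^{(0)})\le\frac12\ln(1/\varepsilon)$.

The leaf parameters never exceed $(1/4)/(3/8)=2/3$, so $1-\beta_1\ge1/9$. Therefore

$$1-\alpha_1^+\le1-\psi_1\le9(1-\alpha_1),$$

and $1-\alpha_1^{(t)}\le9^t\varepsilon$. This gives $D(\alpha^{(t)})\ge\frac12\ln\big(1/(4\cdot9^t\varepsilon)\big)$. Halving the divergence thus requires $t=\Omega(\ln(1/\varepsilon))$.

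## Appendix IV
## Proofs of Corollaries 1–3

*Corollary 1.* Put $v_*=\sigma/(1+\sigma)$. We show that $\hat v_j\ge v_*$ by induction from the leaves. This is clear for $j\in O$. For $j\in U$, (1) gives

$$\hat v_j\ge1-e^{-(1+\sigma)v_*}=1-e^{-\sigma}\ge v_*.$$

Considering any two children of $j$, we obtain $\lambda_j\ge(\varepsilon v_*)^2$. Since $m_j\le(k+1)/(\varepsilon\lambda_j)$, Theorems 2 and 3 give the claim.

*Corollary 2.* For a node $i$ layers above the leaves, $\hat v$ is the probability that a Galton–Watson process with Binomial$(k,\bar\alpha)$ offspring survives $i$ generations. As $i\to\infty$, this probability is $\Theta(1)$, $\Theta(1/i)$ or $\Theta((k\bar\alpha)^i)$ according as $k\bar\alpha>1$, $=1$ or $<1$ [13, Ch. I].

For a child $c$ of $j$, we have $\hat\beta_c^2\le\lambda_j\le k^2\hat\beta_c^2$. By (10), $s=\Theta(\min_j\lambda_j)$. Now apply (12).

*Corollary 3.* For a start in $[\varepsilon_0,1-\varepsilon_0]^V$, each Bernoulli divergence is at most $\ln(1/\varepsilon_0)$. Since $k\bar\alpha>1$,

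$$D(\alpha^{(0)})\le\ln(1/\varepsilon_0)\sum_{l=1}^Lk^l\bar\alpha^{\,l-1}\le C\ln(1/\varepsilon_0)\,|V|\,\bar\alpha^{L-1}. \tag{18}$$

Pinsker's inequality gives $D(\alpha^{(t)})\ge2\bar\alpha^{L-1}|V|\,\mathcal E^{(t)}_{\rm av}$. With $\varepsilon_0=\varepsilon$, (11) and (18) yield $\mathcal E^{(t)}_{\rm av}\le C(1+\kappa)^{-t}$, and $\kappa$ is bounded below by Corollary 1. Part 1 follows, because $\mathcal E^{(t)}_{\max}\le|V|\,\mathcal E^{(t)}_{\rm av}$ and $|V|\le2k^L$.

For part 2, (17) and $|x-y|\le\phi(x,y)$ give

$$|V|\,\mathcal E^{(t)}_{\rm av}\le2(k+1)\sum_{j\in U}\big(e_j^{(t)}\big)^2,\qquad t\ge1.$$

For $j\in U$, we have $\hat A_j\ge\bar\alpha^{L-1}$, and $\lambda_j$ is bounded below as in Corollary 1. Combining (9) with (18) completes the proof. Q.E.D.

## Appendix V
## Proof of Theorem 4, Part 1

We first record bounds used in both parts. By (5),

$$\alpha_j^+=\psi_j+(1-\psi_j)\,\hat\gamma_j/A^+_{f(j)}.$$

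By (4), $\alpha_j(1-v_j)\le\psi_j\le\alpha_j$. Together with (1), this gives

$$\alpha_j(1-v_j)\le\alpha_j^+\le\alpha_j+\frac{\hat\gamma_j}{A^+_{f(j)}},\qquad\qquad v_j\le\sum_{c\in C(j)}\alpha_cv_c\quad(j\in U). \tag{19}$$

The clipped value $\alpha_j'$ lies between $\alpha_j$ and $\alpha_j^+$. Put $x_j=\hat\gamma_j/A_j^+\le1$, so that $x_0=1$. Then

$$|\alpha_j'-\alpha_j|\le\max(v_j,x_j),\qquad x_j=x_{f(j)}\,\frac{\hat\gamma_j/\hat\gamma_{f(j)}}{\alpha_j^+}. \tag{20}$$

Let $\zeta=1/(2-\bar\alpha)\in(\bar\alpha,1)$. If $f(j)\in U$, then

$$\frac{\hat\gamma_j}{\hat\gamma_{f(j)}}=\frac{\hat\beta_j}{1-(1-\hat\beta_j)^k}\le\frac1{2-\hat\beta_j}\le\zeta.$$

The same bound holds when $f(j)=0$, since $\hat\gamma_j\le\bar\alpha$.

*The start.* Choose $p\in(\zeta,1)$ and $p',\nu>0$ such that

$$p-2\nu>\zeta,\qquad p'>2\nu,\qquad S:=p+(k-1)p'+k\nu<1 .$$

Designate one child of each nonleaf node as its *first* child. Let $\alpha_j^{(0)}=p$ for first children and $\alpha_j^{(0)}=p'$ otherwise. Take $\varepsilon_0<\min(p',\bar\alpha,1-\bar\alpha)$.

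*Weights.* Choose $\omega\in(0,1]$ so small that $\rho_2:=(p'-2\nu)^{-\omega}$ satisfies $S\rho_2\le1$. Put $\rho_1=(\zeta/(p-2\nu))^\omega$, so that $\rho_1<1<\rho_2$. Let $\rho(j)=\rho_1$ for first children and $\rho(j)=\rho_2$ otherwise. For a node $j$ at layer $l$, define

$$W_j=\prod_i\rho(i)+\rho_2^{\,l-L},$$

where $i$ ranges over the nonsource nodes on the path from the source to $j$. Then $W_j\ge1$ at the source and at the leaves, and

$$\rho(j)W_{f(j)}\le W_j\le\rho_2W_{f(j)}. \tag{21}$$

*Induction over the iterations.* Suppose that, for some $B\ge1$, the current iterate satisfies

$$|\alpha_j-\alpha_j^{(0)}|\le\nu BW_j\quad\text{for all }j. \tag{22}$$

Put $B_1=\rho_2B$ and $B_2=B_1/\nu$.

First, $v_j\le B_1W_j$ for all $j\in V$, by induction from the leaves. The claim is trivial if $B_1W_j\ge1$, which covers the leaves. Otherwise, every child $c$ has $BW_c<1$ by (21), so $\alpha_c\le\alpha_c^{(0)}+\nu$. Then (19) and (21) give

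$$v_j\le S\rho_2B_1W_j\le B_1W_j.$$

Second, $x_j^\omega\le B_2W_j$ for all $j$, by induction from the source. The claim is trivial if $B_2W_j\ge1$, which covers the source. Otherwise, $BW_j<1$ and $v_j<\nu$, so $\alpha_j^+\ge\alpha_j^{(0)}-2\nu$ by (19). Then (20) and (21) give

$$x_j^\omega\le\rho(j)\,x_{f(j)}^\omega\le B_2W_j.$$

Since $x_j\le x_j^\omega$, (20) shows that $|\alpha'_j-\alpha_j|\le B_2W_j$. Thus the next iterate satisfies (22) with $B$ replaced by $\Gamma B$, where $\Gamma=1+\rho_2/\nu^2$. It follows that

$$|\alpha_j^{(t)}-\alpha_j^{(0)}|\le\nu\,\Gamma^tW_j\quad\text{for all }j,\ t.$$

Take the node $j$ at layer $\lfloor L/2\rfloor$ on the path of first children. Its weight $W_j=\rho_1^{\lfloor L/2\rfloor}+\rho_2^{-\lceil L/2\rceil}$ is exponentially small in $L$. Hence, for a suitable $c_0>0$ and all large $L$, we have $\Gamma^tW_j\le1$ for $t\le c_0L$. For these $t$,

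$$\alpha_j^{(t)}\ge p-\nu>\bar\alpha+\nu.$$

The claim holds with $\delta_0=\nu^2$. Q.E.D.

## Appendix VI
## Proof of Theorem 4, Part 2

Choose $\bar\alpha<p_1<p<p_2<1/k$. Let $b=\varepsilon(1-kp_2)$ if $\varepsilon>0$, and $b=p(1-kp)/2$ if $\varepsilon=0$. Choose $\omega\in(0,1/2)$ so small that

$$k^\omega(kp_2)^{1-\omega}<1,\qquad(\bar\alpha/p_1)^{1-\omega}\,b^{-\omega}<1,$$

and put $L_0=\lceil\omega L\rceil$. There is $c_1>0$ such that, for large $L$, each of the four numbers

$$(kp_2)^{L_0},\qquad k^{L_0}(kp_2)^{L-L_0},\qquad(\bar\alpha/p_1)^{L_0},\qquad(\bar\alpha/p_1)^{L-L_0}b^{-L_0}$$

is at most $\xi:=e^{-c_1L}$.

Let $l$ denote the layer of node $j$. We prove by induction that, as long as $t\xi\le\min(p-p_1,\ p_2-p,\ b/k)$:

- (i) $\alpha_j^{(t)}\ge p-t\xi$ if $l\le L-L_0$;
- (ii) $\alpha_j^{(t)}\le p+t\xi$ if $l\ge L_0$;
- (iii) $\alpha_j^{(t)}\le\max(\varepsilon,\xi)$ if $l=L$ and $t\ge1$.

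These hold at $t=0$. Assume that they hold up to time $t$, and that $t+1$ is in the stated range.

*Statement (i).* By (ii) and (19), $v_j\le(kp_2)^{L-l}$ for $l\ge L_0$, and $v_j\le k^{L_0}(kp_2)^{L-L_0}$ for $l<L_0$. Thus $v_j\le\xi$ whenever $l\le L-L_0$. On these layers, (19) gives

$$\alpha_j^+\ge p-(t+1)\xi\ge p_1.$$

This proves (i) at time $t+1$.

*The lowest internal layers.* We claim that $\alpha_j^+\ge b$ for $L-L_0<l<L$. If $\varepsilon>0$, this follows from (19), since $\alpha_j\ge\varepsilon$ and $v_j\le kp_2$. If $\varepsilon=0$, the first iteration gives $\alpha_j^{(1)}\ge p(1-kp)=2b$. At each later iteration, (ii), (iii) and (19) give $v_j\le k\xi$. Hence $\alpha_j^+\ge2b-kt\xi\ge b$.

*Statements (ii) and (iii).* We have $\hat\gamma_j\le\bar\alpha^{\,l}$, and $A^+_{f(j)}$ is the product of the $\alpha_i^+$ along the path to $f(j)$. The lower bounds just proved yield

$$\frac{\hat\gamma_j}{A^+_{f(j)}}\le\begin{cases}(\bar\alpha/p_1)^{L_0},&L_0\le l\le L-L_0,\\[2pt](\bar\alpha/p_1)^{L-L_0}\,b^{-L_0},&l>L-L_0.\end{cases}$$

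Both bounds are at most $\xi$, so (19) proves (ii) at time $t+1$. At a leaf, $\alpha_j^+=\hat\gamma_j/A^+_{f(j)}\le\xi$, which proves (iii).

The leaves make up at least half of $V$. For large $L$, (iii) shows that every leaf is in error by at least $(\bar\alpha-\varepsilon)/2$ for $1\le t\le e^{c_1L/2}$. At $t=0$, the error on every link is $p-\bar\alpha$. The claim holds with $c_0=c_1/2$ and

$$\delta_0=\min\big\{(\bar\alpha-\varepsilon)^2/8,\ (p-\bar\alpha)^2\big\}.$$

Q.E.D.

## References

[1] C. Ji and A. Elwalid, "Measurement-based network monitoring and inference: Scalability and missing information," *IEEE J. Select. Areas Commun.*, vol. 20, no. 4, 2002.

[2] R. Cáceres, N. G. Duffield, J. Horowitz, and D. Towsley, "Multicast-based inference of network-internal loss characteristics," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2462–2480, 1999.

[3] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 39, pp. 1–38, 1977.

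[4] K. Deng, Y. Li, W. Zhu, and J. S. Liu, "Fast parameter estimation in loss tomography for networks of general topology," *Ann. Appl. Statist.*, vol. 10, pp. 144–164, 2016.

[5] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, pp. 205–237, 1984.

[6] F. Kunstner, R. Kumar, and M. Schmidt, "Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent," in *Proc. AISTATS*, 2021.

[7] R. Caprio and A. M. Johansen, "Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality," arXiv:2407.17949.

[8] Y. Dagan, C. Daskalakis, and A. V. Kandiros, "EM's convergence in Gaussian latent tree models," in *Proc. COLT*, 2022; arXiv:2211.11904.

[9] D. Clancy Jr., H. Lyu, and S. Roch, "Likelihood landscape of binary latent model on a tree," arXiv:2501.17622.

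[10] R. Lyons, "Random walks, capacity and percolation on trees," *Ann. Probab.*, vol. 20, pp. 2043–2088, 1992.

[11] J. N. Darroch, "The multiple-recapture census: I. Estimation of a closed population," *Biometrika*, vol. 45, pp. 343–359, 1958.

[12] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, pp. 329–375, 1998.

[13] K. B. Athreya and P. E. Ney, *Branching Processes*. Berlin: Springer, 1972.

[14] S. Chrétien and A. O. Hero, "Kullback proximal algorithms for maximum-likelihood estimation," *IEEE Trans. Inform. Theory*, vol. 46, pp. 1800–1810, 2000.
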